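# Statistics can imitate any metric up to scale: Limits of Gaussian diffusion maps

Claude

*Autonomous unpublished manuscript*

**The density normalization of diffusion maps is meant to recover the geometry of a data manifold however the points are distributed on it, and it does so for smooth positive densities. We show that, for the Gaussian kernel, a rough distribution can dictate the outcome. Given a closed connected submanifold of $\mathbb R^n$ and any smooth metric on it, we construct one doubling measure whose normalized diffusion kernels converge in mean square, as the bandwidth tends to zero, to the heat kernel of a constant multiple of that metric. The conclusion persists for random samples with slowly decreasing bandwidth, and no fixed number of repetitions of the normalization prevents it. We also determine the smooth metrics that arise as limits along sequences of bandwidths. They are exactly those that dominate the induced metric, and a Baire-generic probability measure produces all of them.**

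Data on a submanifold carry two kinds of information: the shape of the submanifold and the distribution of the points along it. Coifman *et al.* (1) proposed to discard the second by dividing the kernel by a density estimate in each variable. Their Theorem 2.1 states that powers of the resulting Markov operator approach the heat semigroup of the induced metric. The asymptotics presuppose a smooth density, but the algorithm is defined for every measure. One might therefore hope that it suffices for neighboring balls of equal radius to have comparable mass.

In this paper, we show that under this hypothesis the limit can be any smooth metric, suitably dilated. For example, there is a doubling measure on the round sphere whose Gaussian diffusion maps converge in mean square to those of a dumbbell. The convergence holds through all bandwidths, so checking that the output stabilizes as the bandwidth decreases does not reveal the error.

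## Limits of Diffusion Maps

The standard convergence theorems for diffusion maps, including recent quantitative ones, assume a positive density with some smoothness (2–5). For much rougher measures, the spectrum of a kernel Laplacian at fixed bandwidth is stable under perturbation and sampling (6, 7), but these results do not identify a limit. Berry and Sauer (8) obtain arbitrary metrics by designing anisotropic kernels. Here the kernel and the embedding are fixed, and only the measure is chosen.

We borrow three ideas. Marino and Spagnolo (9) produced anisotropic conductivities from rapidly oscillating coefficients of product form. Periodic homogenization of convolution-type operators was developed by Piatnitski and Zhizhina (10). Building doubling measures by oscillation on a geometric sequence of scales goes back to Beurling and Ahlfors (11). In refs. 9 and 10 the medium changes with the small parameter. Our main difficulty is to make a single measure give the same prescribed answer at every small bandwidth.

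**The Normalized Diffusion.** Let $M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. We write $g$ for the induced metric, $\mathrm{vol}$ for its volume, and $|xy|$ for geodesic distance. The kernel is always
$$k_\varepsilon(x,y)=(4\pi\varepsilon)^{-d/2}e^{-\|x-y\|^2/4\varepsilon},\qquad h=\sqrt\varepsilon .$$
For a finite measure $\mu$ on $M$, the Laplace–Beltrami normalization ($\alpha=1$) of ref. 1 is
$$p_\varepsilon=\int k_\varepsilon(\cdot,y)\,d\mu(y),\quad \nu=\frac{\mu}{p_\varepsilon},\quad v=\int k_\varepsilon(\cdot,y)\,d\nu(y),\quad A_\varepsilon f=\frac1v\int k_\varepsilon(\cdot,y)f(y)\,d\nu(y).\tag*{[1]}$$
Multiplying $\mu$ by a constant does not change $\nu$. The operator $A_\varepsilon$ is self-adjoint with respect to $\pi=v\nu$, with spectrum in $[0,1]$. Put $\Delta_\varepsilon=(I-A_\varepsilon)/\varepsilon$ and $\bar\pi=\pi/\pi(M)$, and let $a^{(m)}_\varepsilon$ be the kernel of $A_\varepsilon^m$ relative to $\bar\pi$.

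For a smooth metric $g'$, let $H^{g'}_t$ be its heat kernel relative to its normalized volume. We say that *the diffusion converges to $g'$* if $\bar\pi$ tends weakly to that normalized volume and
$$\big\|a_\varepsilon^{(\lceil t/\varepsilon\rceil)}-H_t^{g'}\big\|_{L^2(\bar\pi\otimes\bar\pi)}\to0\quad\text{locally uniformly in }t>0.\tag*{[2]}$$
This is Hilbert–Schmidt convergence. It implies that the eigenvalues of $\Delta_\varepsilon$ tend to those of $\Delta_{g'}$, and that eigenspaces and diffusion distances converge in mean square. For a smooth positive density, the limit is $g$.

**Main Results.** A measure is *doubling* if $0<\mu(B(x,2R))\le D\,\mu(B(x,R))$ for some $D$, all $x\in M$, and all $R>0$. Such a measure has full support.

**Theorem 1.** *For every smooth metric $g'$ on $M$ there is $c_0$ such that, for each $c\ge c_0$, there is a doubling probability measure $\mu$ whose diffusion converges to $cg'$ as $\varepsilon\to0$.*

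Some dilation is needed in general, because sampling can only lengthen distances. Along sequences of bandwidths, this is the only restriction.

**Theorem 2.** *(i) If the diffusions of some probability measures $\mu_k$ at bandwidths $\varepsilon_k\to0$ converge to a smooth metric $g'$, then $g'\ge g$.*

*(ii) For a residual set of probability measures $\mu$ in the weak topology, every smooth metric $g'\ge g$ is the limit of the diffusion of $\mu$ along some sequence $\varepsilon_k\to0$.*

Finally, Theorem 1 survives both sampling and the most obvious repair of the algorithm.

**Theorem 3.** *(i) For the measure $\mu$ constructed in Theorem 1 there is $\kappa>0$ with the following property. If $\varepsilon_N\to0$ and $N\varepsilon_N^{\kappa/2}/\log N\to\infty$, then the diffusion of the empirical measure of $N$ independent samples converges almost surely to $cg'$.*

*(ii) Fix $j\ge1$. Theorem 1 remains true, with $c_0$ and $\mu$ depending on $j$, if $\nu$ in Eq. 1 is replaced by $\nu^{[j]}$, where $\nu^{[0]}=\mu$ and $\nu^{[i+1]}=\nu^{[i]}/\int k_\varepsilon(\cdot,y)\,d\nu^{[i]}(y)$.*

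The mechanism is as follows. The normalization erases variations of $\mu$ on scales much larger than $h$, and the kernel averages those on much smaller scales. The texture at scale $h$ remains, and it acts as a composite material. We give $\mu$ a texture at every scale and arrange that its effective properties tend to the prescribed ones.

## Convergence of Energy Forms

We first reduce Eq. **2** to a variational statement. The arguments of this section are of a standard kind; compare refs. 6 and 12. Let $J=k_\varepsilon\,\nu\otimes\nu$, whose marginals are $\pi$, and let
$$\mathcal E(u)=\langle\Delta_\varepsilon u,u\rangle_\pi=\frac1{2\varepsilon}\iint|u(x)-u(y)|^2\,dJ .$$
Call a pair $(\mu,\varepsilon)$ with $\varepsilon\le1$ *regular*, with constant $\Lambda$, if
$$\Lambda^{-1}h^d\le\nu(B(x,h))\le\Lambda h^d\quad\text{for all }x.\tag*{[3]}$$
On $B(x,h)$ we always have $p_\varepsilon\ge C^{-1}h^{-d}\mu(B(x,h))$, so the upper bound holds for every measure. For doubling measures the reverse inequality also holds, so they are regular uniformly in $\varepsilon$. Regularity implies $C^{-1}\le v\le C$. Norms without a subscript are those of $L^2(\mathrm{vol})$.

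**Lemma 1.** *For a regular pair the following hold, with $C=C(M,\Lambda)$.*

*(a) $\varepsilon^{-1}\iint e^{|xy|/h}|u(x)-u(y)|^2dJ\le C\mathcal E(u)$.*

*(b) There is a linear map $S:L^2(\pi)\to H^1(M)$ with $\|Su\|\le C\|u\|_\pi$, $\|Sf-f\|_\infty\le Ch\operatorname{Lip}f$, and*
$$\|\nabla Su\|^2+\varepsilon^{-1}\|u-Su\|_\pi^2\le C\mathcal E(u),\qquad \|u\|_\pi^2\le C\|Su\|^2+C\varepsilon\mathcal E(u).$$

*Proof.* Take a maximal $h$-separated set $\{x_i\}$, and let $u_i$ be the $\nu$-average of $u$ on $B_i=B(x_i,h)$. Since $k_\varepsilon\ge h^{-d}/C$ at distances up to $7h$, Jensen's inequality gives
$$\sum_i\int_{B_i}|u-u_i|^2d\nu+h^d\sum_{|x_ix_j|\le5h}|u_i-u_j|^2\le C\varepsilon\mathcal E(u).$$
Join net points at distance at most $(R+2)h$ by chains of $O(R)$ neighbors. Each link is used $O(R^{2d})$ times, so for $R\geq1$,
$$h^{-d}\iint_{|xy|\le Rh}|u(x)-u(y)|^2d\nu\,d\nu\le CR^{2d+1}\varepsilon\mathcal E(u).$$
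Summing against the Gaussian gives (a).

For (b), set $Su=\sum u_i\zeta_i$, where $\zeta_i$ is a partition of unity with supports in $B(x_i,2h)$ and gradients $O(1/h)$. On $B_i$, both $Su-u_i$ and $h\nabla Su$ are bounded by a constant times the differences between neighboring averages. The estimates follow. ∎

Consider uniformly regular pairs with $\varepsilon_k\to0$ and $\pi_k\to\pi$ weakly; then $\pi\le C\,\mathrm{vol}$. If functions $u_k$ have bounded norms and energies, Rellich's theorem gives a subsequence along which $Su_k$ converges in $L^2$ to some $u\in H^1$. We then write $u_k\to u$. Applying (b) to $u_k-f$ gives
$$\limsup\|u_k-f\|_{\pi_k}\le C\|u-f\|\quad\text{for Lipschitz }f.$$
Consequently, inner products of convergent sequences converge.

**A Distance Between Forms.** By a *form* we mean a pair $(\pi,\mathcal E)$. Define
$$\mathcal R(f)=\min_u\big\{\mathcal E(u)+\|u-f\|_\pi^2\big\},\qquad \mathbf d=\sup_f\Big(\Big|\int f\,d(\pi-\pi')\Big|+|\mathcal R(f)-\mathcal R'(f)|\Big),$$
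where the supremum is over $\|f\|_\infty+\operatorname{Lip}f\le1$. The function $\sqrt{\mathcal R}$ is a seminorm bounded by $\|\cdot\|_\pi$. By the Arzelà–Ascoli theorem, convergence in $\mathbf d$ therefore means weak convergence of $\pi$ together with convergence of $\mathcal R(f)$ for each continuous $f$.

**Lemma 2.** *Suppose that uniformly regular pairs, with $\varepsilon_k\to0$, have forms converging to $(\beta\,\mathrm{vol}_{g'},\ \beta\int|du|_{g'}^2d\mathrm{vol}_{g'})$ for some $\beta>0$. Then the diffusion converges to $g'$.*

*Proof.* Let $(\lambda_j,\phi_j)$ be the eigenpairs of $\Delta_{g'}$, orthonormal for the normalized volume, and let $\lambda_j^k$ be the eigenvalues of $\Delta_{\varepsilon_k}$. Let $t_k\to t>0$ and $m=\lceil t_k/\varepsilon_k\rceil$.

We have $\mathcal R(f)=\|f\|_\pi^2-\langle(1+\Delta_\varepsilon)^{-1}f,f\rangle_\pi$. Polarization and the compactness above give $(1+\Delta_{\varepsilon_k})^{-1}f\to(1+\Delta_{g'})^{-1}f$ for continuous $f$. Thus the spectral measure of $\phi_j$ for $\Delta_{\varepsilon_k}$ concentrates at $\lambda_j$, and
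$$\langle A_{\varepsilon_k}^m\phi_j,\phi_j\rangle_{\bar\pi_k}\to e^{-t\lambda_j}.$$
Moreover, orthonormal eigenfunctions with bounded eigenvalues converge along subsequences to orthonormal eigenfunctions. Hence $\liminf\lambda^k_j\ge\lambda_j$.

For $j\ge1$, the span of the first $j+1$ eigenfunctions of $\Delta_{\varepsilon_k}$ contains a nonzero $u$ with $Su$ orthogonal to the first $j$ eigenfunctions of $\Delta_g$. Lemma 1(b) and Weyl's law give $1\le C(j^{-2/d}+\varepsilon_k)\lambda_j^k$. Also, $\operatorname{tr}A_\varepsilon=\int k_\varepsilon(x,x)v^{-1}d\nu\le C\varepsilon^{-d/2}$.

Now consider $\|a^{(m)}\|^2=\sum_j(1-\varepsilon_k\lambda_j^k)^{2m}$, with the norm of Eq. **2**. The terms with $j\le\varepsilon_k^{-d/2}$ are dominated by $e^{-tj^{2/d}/C}$. The others sum to at most $C\varepsilon_k^{-d/2}(1-1/C)^{2m-1}\to0$. Therefore
$$\limsup\|a^{(m)}\|^2\le\sum_je^{-2t\lambda_j}.$$
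Both $\langle a^{(m)},H^{g'}_{t_k}\rangle$ and $\|H^{g'}_{t_k}\|^2$ tend to this sum, because the eigenfunction expansion of the heat kernel converges uniformly. Expanding the square proves Eq. **2**. ∎

The next lemma makes precise which features of $\mu$ the algorithm ignores.

**Lemma 3.** *Let $\mu$ be doubling, and let $T$ be a Borel map with $T_*\mu=q\mu'$, where*
$$|x\,Tx|\le\delta h,\qquad|\log q(x)-\log q(y)|\le\delta(1+|xy|/h).$$
*For small $\delta$, the pair $(\mu',\varepsilon)$ is regular,*
$$T_*\pi=(1+O(\delta))\pi',\qquad\mathcal E(u\circ T)=(1+O(\delta))\mathcal E'(u),$$
*and the two forms are at distance $O(\delta)$. The constants depend only on $M$ and the doubling constant.*

*Proof.* The ratios $k_\varepsilon(Tx,Ty)/k_\varepsilon(x,y)$ and $q(Tx)/q(Ty)$ are $\exp O(\delta(1+|xy|/h))$, hence $1+O(\delta e^{|xy|/h})$. By doubling,
$$q(Tx)\,p'_\varepsilon(Tx)=(1+O(\delta))\,p_\varepsilon(x).$$
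Thus $\nu'=T_*\tilde\nu$ with $\tilde\nu=(1+O(\delta))\nu$. Since $\nu$ also satisfies Eq. **3** on balls of radius $h/2$, regularity follows.

The measure $J'$ is the image of $\tilde J=k_\varepsilon(Tx,Ty)\,\tilde\nu\otimes\tilde\nu$ under $T\times T$. By Eq. **3** and Lemma 1(a), the marginal and the energy of $\tilde J$ agree with those of $J$ up to factors $1+O(\delta)$. Finally, conditional expectation given $T$, with respect to $\tilde\nu$, increases neither term in the definition of $\tilde{\mathcal R}(f\circ T)$. Hence $\tilde{\mathcal R}(f\circ T)=\mathcal R'(f)$, which gives the bound on $\mathbf d$. ∎

**Elliptic Forms.** An *elliptic form* has $\pi=\rho\,\mathrm{vol}$ and $\mathcal E(u)=\int\sigma(du,du)\,d\mathrm{vol}$, where the measurable function $\rho$ and the symmetric tensor $\sigma$ are bounded above and below. We use two classical facts, for fixed bounds.

* **(H1)** The distance $\mathbf d$ tends to zero uniformly with the $L^1$ distance between the coefficients. Indeed, the minimizer defining $\mathcal R(f)$ is bounded by $\|f\|_\infty$, and its gradient is bounded in $L^p$ for some $p>2$ by Meyers' theorem (13). It can be used as a competitor for the other form.
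* **(H2)** Suppose that in finitely many disjoint coordinate cubes the coefficients, taken relative to $dx$, are periodic functions of $\omega x$, and that they are fixed elsewhere. As the frequencies $\omega$ tend to infinity, independently in each cube, the forms converge. In each cube, $\rho$ is replaced by its mean and $\sigma$ by its homogenized matrix. This matrix sends the mean gradient of a $\sigma$-harmonic function with periodic gradient to its mean flux (14).

Following ref. 9, take positive 1-periodic functions $b_i,r_i$ of one variable and put
$$\rho=\prod_ib_i(\omega x_i),\qquad\sigma=\rho\,\operatorname{diag}\Big(\frac1{b_i(\omega x_i)\,r_i(\omega x_i)}\Big).\tag*{[4]}$$
A primitive of $r_i(\omega x_i)$ is $\sigma$-harmonic, with flux $\prod_{j\ne i}b_j$ in the $i$th direction. The homogenized coefficients are therefore given by Eq. **4** with $b_i,r_i$ replaced by their means $\bar b_i,\bar r_i$.

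Given $g'$ and $c$, our target $\mathcal L_*$ is the elliptic form with
$$\rho_*=\beta\,\frac{d\mathrm{vol}_{g'}}{d\mathrm{vol}},\qquad\sigma_*=\rho_*\,(cg')^{-1},$$
where $\beta>0$ is fixed so that $\rho_*\le2^{-d}$. Let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of $g'$ relative to $g$.

A *$\delta$-packing* is a finite family of disjoint closed coordinate cubes of diameter less than $\delta$ that cover all but $\delta$ of the volume. In each cube we require $g$ and $g'$ to be within $\delta$ of $I$ and $\operatorname{diag}(\gamma_i)$, with $\gamma_i$ evaluated at the center. Such packings exist by Vitali's theorem. Suppose that in each cube we use Eq. **4** with
$$\bar b_i=\rho_*^{1/d},\qquad\bar r_i=c\gamma_i\,\rho_*^{-1/d},\tag*{[5]}$$
again evaluated at the center. By (H1) and (H2), *for large frequencies the distance to $\mathcal L_*$ is at most a quantity that tends to zero with $\delta$.* This holds whatever the coefficients are outside the cubes, within the fixed bounds.

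## Prescribing the Limit Metric

**Cascades.** A *cascade* is a sequence of diffeomorphisms $F_1,F_2,\dots$ of $M$ such that, for some $B$,
$$|x\,F_lx|\le B16^{-l},\qquad\operatorname{Lip}F_l\le8,\qquad\operatorname{Lip}(\log\operatorname{Jac}F_l)\le B16^l.\tag*{[6]}$$
Since $8<16$, the compositions $T_l=F_l\circ F_{l+1}\circ\cdots$ converge uniformly, and $T_{l+1}$ moves points by at most $B16^{-l}/15$. Each $T_l$ is onto. It is also injective, because any two distinct points are separated by $T_j$ for large $j$. The *cascade measure* is $\mu(E)=\mathrm{vol}(T_1E)/\mathrm{vol}(M)$.

**Lemma 4.** *The cascade measure is doubling, with a constant depending only on $M$ and $B$. If $h=16^{s-L}$ with $0\le s\le1$, and $K<L$, then $\mu$ and*
$$\mu'=\operatorname{Jac}(F_{L-K}\circ\cdots\circ F_{L+K})\,\mathrm{vol}$$
*satisfy the hypotheses of Lemma 3 with $T=T_{L+K+1}$ and $\delta=C2^{-K}$.*

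*Proof.* Given $R$, take the least $l\ge0$ with $B16^{-l}\le R$. Then
$$T_{l+1}B(x,R)\supset B(x,R/2),\qquad T_{l+1}B(x,2R)\subset B(x,3R).$$
The function $\log\operatorname{Jac}(F_1\circ\cdots\circ F_l)$ has Lipschitz constant at most $\sum_{1\le j\le l}B16^j8^{l-j}$, so its oscillation on $B(x,3R)$ is bounded. This proves doubling.

Up to a constant, $\log q$ is the sum over $l<L-K$ of $\log\operatorname{Jac}F_l$ composed with $F_{l+1}\circ\cdots\circ F_{L+K}$. This last map sends $x,y$ to points at distance at most $8^{L-l}(|xy|+B16^{-L})$. The $l$th term therefore varies by at most $C2^{l-L}(1+|xy|/h)$, and we sum over $l$. ∎

**The Flat Model.** Fix a smooth 1-periodic function $\psi$ with values in $[0,1]$ and $|\psi'|\le5$, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\frac34]$. For $\theta\ge0$, set
$$w_\theta=\frac{e^{-\theta\psi}}{\int_0^1e^{-\theta\psi}}\le4,\qquad\Psi_\theta(y)=\int_0^y(w_\theta-1).$$
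Then $\Psi_\theta$ is periodic, $|\Psi_\theta|\le1$, and $\Psi_0=0$. For an *amplitude* $\theta\in[0,\Theta]^d$ and $l\in\mathbb Z$, define a map of $\mathbb R^d$ by
$$F_l(y)_i=y_i+16^{-l}\,\Psi_{\theta_i}(16^ly_i).\tag*{[7]}$$

Let $\mathcal G$ be the compact set of symmetric matrices $G$ with $\frac23G_0\le G\le\frac32G_0$ for some diagonal $G_0$ with entries in $[16^{-2},1]$. For any constant metric $G\in\mathcal G$, the maps $F_l$ satisfy Eq. **6**, with Lipschitz constant at most $6$ and $B=B(d,\Theta)$.

Apply Eq. **1** on $(\mathbb R^d,G)$, with $h=16^s$, to the periodic density $P_{\theta,K}=\operatorname{Jac}(F_{-K}\circ\cdots\circ F_K)$. For a period cube $Q$, put
$$\rho_K=\frac{\pi(Q)}{\mathrm{vol}_GQ},\qquad\sigma_K(\xi,\xi)=\inf_{\chi\text{ periodic}}\frac{1}{2h^2\,\mathrm{vol}_GQ}\iint_{Q\times\mathbb R^d}\big(\xi\cdot(y'-y)+\chi(y')-\chi(y)\big)^2dJ.\tag*{[8]}$$

**Lemma 5.** *(a) As $K\to\infty$, the pair $(\rho_K,\sigma_K)$ converges with relative error $O(2^{-K})$, uniformly for $\theta\in[0,\Theta]^d$, $G\in\mathcal G$, and bounded $s$. The limit $(\rho,\sigma)(\theta,G,s)$ is continuous, positive definite, and 1-periodic in $s$. It equals $(1,G^{-1})$ when $\theta=0$.*

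*(b) Write the limit for $d=1$, $G=1$ as $(b(\theta,s),1/r(\theta,s))$. If $G=\operatorname{diag}(16^{-2s_i})$, then in the orthonormal coordinates $16^{-s_i}y_i$ the limit has the form of Eq. 4, with constants $b_i=b(\theta_i,s+s_i)$ and $r_i=r(\theta_i,s+s_i)$.*

*(c) As $\theta\to\infty$, $b(\theta,s)\to0$ and $r(\theta,s)\to\infty$, uniformly in $s$.*

*Proof.* (a) For fixed $K$, the density of $\nu$ is bounded above and below and depends continuously on the parameters. Hence $\rho_K$ and $\sigma_K$ are positive and continuous. By averaging over translates, enlarging the period does not change them.

The proofs of Lemma 1(a), of Lemma 4, and of the two comparisons in Lemma 3 apply on $(\mathbb R^d,G)$ to periodic measures and functions with periodic increments. One variable is integrated over a period, and the constants do not depend on the period. Composition with $T$ preserves the class of functions $\xi\cdot y+\chi$. Thus enlarging the range of levels $[-K,K]$ on either side changes Eq. **8** by a factor $1+O(2^{-K})$, which proves convergence. Dilation by $16$ shifts both $s$ and the range of levels by one, which proves periodicity.

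(b) The Gaussian and the density are products, so $J$ is a product of one-dimensional measures $J_i$. Let $X_i=y_i+\chi_i(y_i)$ be the one-dimensional minimizers. Then $\sum\xi_iX_i$ is harmonic for the product chain, so it minimizes Eq. **8**. The cross terms in its energy vanish, since the increments of $X_i$ have mean zero.

(c) Take $d=1$ and $0\le s\le1$. Call $I=16^{-l}[i,i+1]$, $i\in\mathbb Z$, an *$l$-interval*, and call its third quarter $I'$ its *hole*. The maps $F_j$ with $j>l$ preserve both $I$ and $I'$. The map $F_l$ preserves $I$ and sends $I'$ to an interval of length at most $e^{-\theta}|I|$. The logarithm of the derivative of $F_{-K}\circ\cdots\circ F_{l-1}$ oscillates on $I$ by at most
$$\sum_{i\ge1}5\theta\,16^{-i}4^{i-1}=\tfrac{5}{12}\theta .$$
Since $p_\varepsilon\ge\mu(I)/C_l$ on $I$, we obtain for $|l|\le K$
$$\mu(I')\le e^{-\theta/2}\mu(I),\qquad\nu(I')\le C_l\,e^{-\theta/2}.\tag*{[9]}$$
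Here $C_l$ is independent of $\theta$, $K$, and $s$.

A fraction $(3/4)^j$ of the $0$-intervals lie in no hole of the levels $-j,\dots,-1$. Each $0$-interval has $\nu$-mass at most an absolute constant. So for $K\ge j$,
$$\nu(Q)/|Q|\le C(3/4)^j+C_je^{-\theta/2}.$$
The same absolute bound gives $\int(1+|y-y'|^2)k_\varepsilon(y,y')\,d\nu(y')\le C$. Taking $\chi=0$, we get $\rho_K+\sigma_K\le C\nu(Q)/|Q|$. Now let $K$, then $\theta$, and then $j$ tend to infinity. ∎

**Patterns on the Manifold.** A *tile* is a chart $y$ in which $g$ takes values in $\mathcal G$, together with a smooth, compactly supported amplitude $\theta(y)\in[0,\Theta]^d$. A *pattern* is a finite family of disjoint tiles. It defines maps $F_l$ of $M$, by Eq. **7** on the tiles and by the identity elsewhere.

The differential of $F_l$ is $\operatorname{diag}(w_{\theta_i}(16^ly_i))$ plus an error of size $O(16^{-l})$ with bounded derivative. For large $l$, the map is thus a local diffeomorphism homotopic to the identity, hence a diffeomorphism, and it satisfies Eq. **6** with $B=B(d,\Theta)$. Only the threshold for $l$ depends on the pattern.

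**Lemma 6.** *Fix a pattern and $K$. Let $L\to\infty$ along a sequence, with $h=16^{s_L-L}$ and $s_L\to s$. Consider measures with densities $(1+o(1))\operatorname{Jac}(F_{L-K}\circ\cdots\circ F_{L+K})$, uniformly on $M$. Their forms converge to the elliptic form with coefficients $(\rho_K,\sigma_K)(\theta(y),g(y),s)$ on the tiles and $(1,g^{-1})$ elsewhere.*

*Proof.* Put $\ell=16^{-L}$. Cover $M$, up to a null set, by finitely many disjoint open charts. We take each either inside a tile, with its coordinates, or away from the supports of the amplitudes, with $\theta=0$. In these charts the density is $(1+o(1))P_{\theta(y),K}(y/\ell)$. It is bounded above and below, so $\nu$ is comparable to $\mathrm{vol}$.

Freeze $\theta$ and $g$ at $y$ in Eq. **1**. The energy of the pairs $(y,y+\ell z)$, with $y$ in a compact subset of a chart and $|z|\le R$, is then
$$(1+o(1))\iint W(y,y/\ell,z)\Big(\frac{u(y+\ell z)-u(y)}{\ell}\Big)^2dy\,dz .$$
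Here $W(y,\eta,z)$ is the density at $(\eta,\eta+z)$ of the measure $J/(2\cdot16^{2s})$ in the flat model with parameters $(\theta(y),g(y),s)$. It is continuous, and periodic in $\eta$. The same calculation shows that $\pi\to\rho_K\mathrm{vol}$.

Let $u_L\to u$ with bounded energies. By Lemma 1, $Su_L$ is bounded in $H^1$ and $(u_L-Su_L)/\ell$ is bounded in $L^2$. By the two-scale compactness theorem (15), along a subsequence $\nabla Su_L$ and $(u_L-Su_L)/\ell$ have two-scale limits $\nabla u(y)+\nabla_\eta u_1(y,\eta)$ and $u_2(y,\eta)$, with $u_1,u_2$ periodic in $\eta$. The difference quotients therefore have the two-scale limit
$$z\cdot\nabla u(y)+\chi(y,\eta+z)-\chi(y,\eta),\qquad\chi=u_1+u_2.$$
Apply weak lower semicontinuity, exhaust the charts, and let $R\to\infty$. This gives $\liminf\mathcal E(u_L)\ge\int\sigma_K(du,du)\,d\mathrm{vol}$.

Conversely, let $u$ be smooth and take $u_L=u+\ell\chi(y,y/\ell)$, with $\chi$ smooth, periodic in $\eta$, and compactly supported in the charts. Dominated convergence gives the limit of the energies. It is arbitrarily close to $\int\sigma_K(du,du)\,d\mathrm{vol}$ when $\chi$ approximates the minimizers in Eq. **8**. These two bounds and compactness give convergence of $\mathcal R(f)$. ∎

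**Removing the Dependence on the Bandwidth.** The coefficients in Lemma 6 depend on the *phase* $s$, so in general they oscillate with $\log\varepsilon$. Lemma 5(b) offers a remedy: stretching a coordinate shifts its phase. We will present all phases at once, in thin layers.

*Proof of Theorem 1.* The construction has four steps.

*Step 1: Three materials.* Let $Z(\theta)=\int_0^1(b(\theta,s),r(\theta,s))\,ds$, with components $Z_1,Z_2$. Then $Z(0)=(1,1)$. The values $\bar b_i$ required by Eq. **5** lie in an interval $[b_0,\frac12]$ with $b_0>0$, independent of $c$.

By Lemma 5(c), choose $\theta'$ with $Z_1(\theta')<b_0$. Choose $c_0$ so that, for $c\ge c_0$, all required values $\bar r_i$ exceed $\max(1,Z_2(\theta'))$. Given such a $c$, choose $\theta''$ with $Z_1(\theta'')<b_0$ and $Z_2(\theta'')\ge2\sup\bar r_i$.

The vertical line through $(\bar b_i,\bar r_i)$ meets the segment $[Z(0),Z(\theta')]$ below this point and the segment $[Z(0),Z(\theta'')]$ above it. Hence every pair required by Eq. **5** is a convex combination of $Z(0)$, $Z(\theta')$, and $Z(\theta'')$. Put $\Theta=\max(\theta',\theta'')$. This fixes $B$ and all ellipticity bounds for the rest of the proof.

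*Step 2: One tile for each cube.* For a cube of a $\delta$-packing and each $i$, divide $[0,1]$ into three intervals whose lengths are the weights of this convex combination. Let $\vartheta_i$ equal $0,\theta',\theta''$ on these intervals, and let $s_i$ increase linearly from $0$ to $1$ on each. By periodicity, for *every* $s$,
$$\int_0^1\big(b(\vartheta_i,s+s_i),\,r(\vartheta_i,s+s_i)\big)=(\bar b_i,\bar r_i).$$
Extend $\vartheta_i$ and $s_i$ periodically, and smooth them on a fraction $\delta$ of the period, keeping their values in $[0,\Theta]$ and $[0,1]$.

Make the interior of the cube a tile, with coordinates and amplitudes
$$y_i=\int_0^{x_i}16^{s_i(\omega z)}dz,\qquad\theta_i=\zeta(x)\,\vartheta_i(\omega x_i).$$
Here $\zeta$ is a cutoff equal to $1$ on all but a fraction $\delta$ of the cube. In the coordinates $y$, the metric is within a factor $1\pm\delta$ of $\operatorname{diag}(16^{-2s_i})$.

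By Lemma 5, the coefficients $(\rho,\sigma)(\theta,g,s)$ of this tile are close to coefficients satisfying Eqs. **4** and **5**. The mean error tends to zero with $\delta$, uniformly in $\omega$ and $s$. The coefficients are also equicontinuous in $s$, so by (H1) the convergence in (H2) is uniform in $s$.

*Step 3: A path of patterns.* Take $\delta_j$-packings $\mathcal Q_j$, with $\delta_1$ small and $\delta_j\downarrow0$. Choose $\delta_{j+1}$ so small that the $\delta_{j+1}$-neighborhood of the boundaries of the cubes of $\mathcal Q_j$ has volume less than $\delta_j$. Equip the cubes of $\mathcal Q_j$ with the tiles of Step 2, at a frequency $\omega_j$.

To *fade* a tile in or out is to multiply its amplitude by a factor moving linearly between $0$ and $1$. Start from the empty pattern and fade in $\mathcal Q_1$. To pass from $\mathcal Q_j$ to $\mathcal Q_{j+1}$, fade out the old cubes one at a time. After each, fade in those new cubes that are not yet present and meet no remaining old cube. Allowing unit time for each operation gives a path of patterns, indexed by $\tau\ge0$.

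Throughout this passage, the cubes at full amplitude form a $C\delta_j$-packing. Indeed, a point outside them lies in the old cube being replaced, or outside one of the two packings, or within $\delta_{j+1}$ of the boundary of an old cube. Only finitely many such families involve a given $\omega_j$, so the frequencies can be chosen large enough for all of them.

Let $\mathcal L(\tau,s)$ be the elliptic form with coefficients $(\rho,\sigma)(\theta,g,s)$ for the pattern at time $\tau$. Define $\mathcal L_K(\tau,s)$ in the same way from $(\rho_K,\sigma_K)$. Both are continuous in $(\tau,s)$. Step 2 and the statement following Eq. **5** give
$$\sup_s\mathbf d(\mathcal L(\tau,s),\mathcal L_*)\to0\qquad(\tau\to\infty).\tag*{[10]}$$

*Step 4: Traversing the path slowly.* Let $F_l^\tau$ be the maps of the pattern at time $\tau$. We use the cascade $F_l=F_l^{\tau_l}$ for a slowly increasing sequence $\tau_l$.

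If $\tau'\to\tau$ and $l\to\infty$, then $F_l^{\tau'}$ and $F_l^\tau$ differ by $o(16^{-l})$, and their Jacobians differ by a factor $1+o(1)$. By Eq. **6**, such a factor also relates the Jacobians of compositions of $2K+1$ consecutive maps. Lemma 6 and compactness of the parameter set therefore give increasing integers $L_K>K$ with two properties:

* The maps $F^\tau_l$ satisfy Eq. **6** for $\tau\le K+1$ and $l\ge L_K-K$.
* Suppose $L\ge L_K$, $\tau_L\le K$, and $|\tau_l-\tau_L|\le1/L_K$ for $|l-L|\le K$. Then for all $s\in[0,1]$, the form of the measure $\mu'$ of Lemma 4 at $h=16^{s-L}$ is within $2^{-K}$ of $\mathcal L_K(\tau_L,s)$.

Set $\tau_l=0$ for $l\le L_1$, and then cross each interval $[K-1,K]$ in $(K+1)L_{K+1}$ equal steps. The resulting maps form a cascade, whose measure $\mu$ is doubling by Lemma 4.

Given a small $\varepsilon$, write $h=16^{s-L}$ with $s\in[0,1]$, and choose $K$ with $\tau_L\in[K-1,K]$. The second property applies. By Lemmas 3, 4, and 5(a), the form of $(\mu,\varepsilon)$ is within $C2^{-K}$ of $\mathcal L(\tau_L,s)$. As $\varepsilon\to0$ we have $K\to\infty$, so the forms converge to $\mathcal L_*$ by Eq. **10**. Lemma 2, applied to $cg'$, completes the proof. ∎

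## Limits Along Sequences of Bandwidths

**Sampling Cannot Shorten Distances.** The obstruction comes from the factorization of the Gaussian and does not depend on the normalization.

*Proof of Theorem 2(i).* For smooth $f$, regard $X=\nabla_gf$ as a map into $\mathbb R^n$. Clearly
$$\int_{\mathbb R^n}\Big(\int X(x)\cdot(x-z)\,e^{-\|x-z\|^2/2\varepsilon}\,d\nu(x)\Big)^2dz\ge0 .$$
Expand the square. The weight in $z$ is a constant times $k_\varepsilon(x,y)$ times the Gaussian density with mean $(x+y)/2$ and covariance $\varepsilon I/2$. Hence
$$\iint\big(X(x)\cdot(x-y)\big)\big(X(y)\cdot(x-y)\big)\,dJ\le2\varepsilon\iint X(x)\cdot X(y)\,dJ\le2\varepsilon\int|df|_g^2\,d\pi .$$
The first integrand equals $|f(x)-f(y)|^2+O(\|x-y\|^3)$. Comparing Fourier transforms gives
$$\iint e^{-\|x-y\|^2/8\varepsilon}d\nu\,d\nu\le2^{n/2}\iint e^{-\|x-y\|^2/4\varepsilon}d\nu\,d\nu,$$
so $\iint\|x-y\|^3dJ\le C\varepsilon^{3/2}\pi(M)$. Since $I-A_\varepsilon^m\le m\varepsilon\Delta_\varepsilon$, we obtain, for every measure,
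$$\langle f-A_\varepsilon^mf,f\rangle_{\bar\pi}\le m\varepsilon\Big(\int|df|_g^2\,d\bar\pi+C_f\sqrt\varepsilon\Big).$$
Pass to the limit using Eq. **2**, divide by $t$, and let $t\to0$. This gives
$$\int|df|_{g'}^2\,d\mathrm{vol}_{g'}\le\int|df|_g^2\,d\mathrm{vol}_{g'}.$$
Testing with localized, rapidly oscillating $f$ yields $g'^{-1}\le g^{-1}$ pointwise. ∎

**Generic Measures.** When only one bandwidth has to be treated at a time, exponentially steep densities suffice.

*Proof of Theorem 2(ii).* Fix $g'\ge g$, take $c=1$, and fix a probability measure $\mu_0$. We first construct pairs $(\mu_k,\varepsilon_k)$, with $\mu_k\to\mu_0$ and $\varepsilon_k\to0$, whose diffusions converge to $g'$.

Since $\gamma_i\ge1$, we can let $b_i$ take the two values
$$\rho_*^{1/d}\big(1\pm\sqrt{1-1/\gamma_i}\big)$$
on the two halves of a period, and put $r_i=1/b_i$. Then Eq. **5** holds, and Eq. **4** is isotropic. Thus $\mathcal L_*$ is a limit of elliptic forms $(\rho,\rho g^{-1})$ with $\Lambda^{-1}\le\rho\le1$, where $\Lambda$ depends only on $M$ and $g'$.

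Given such a $\rho$, cover most of $M$ by finitely many small disjoint closed balls $B(x_i,R_i)$. Let $e^{-2a_i^2}$, with $a_i\geq0$, be the mean of $\rho$ on the $i$th ball. Let $V\le0$ be a slight smoothing of $-a_i(R_i-|x\,x_i|)$ on these balls, vanishing elsewhere. Then $|\nabla V|\le C(\Lambda)$, and $e^{-2|\nabla V|^2}$ is as close to $\rho$ in $L^1$ as we wish. The interior of $\{V=0\}$ comes close to every point, so there is a smooth $q>0$ for which $q1_{\{V=0\}}\mathrm{vol}$ is weakly close to $\mu_0$.

As $\varepsilon\to0$, the measures $qe^{V/h}\mathrm{vol}$ converge to $q1_{\{V=0\}}\mathrm{vol}$. A Gaussian integral shows that, for these measures,
$$\nu=(1+o(1))\,e^{-|\nabla V|^2}\mathrm{vol}$$
uniformly. They are therefore regular for small $\varepsilon$, with a constant depending only on $M$ and $\Lambda$. By the proof of Lemma 6, with no oscillation, their forms converge to the isotropic form with weight $e^{-2|\nabla V|^2}$. A diagonal argument, (H1), and Lemma 2 now give the required pairs.

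For an integer $k\geq1$, consider the set of $\mu$ for which some $\varepsilon<1/k$ satisfies two conditions: $\bar\pi$ is at Wasserstein distance less than $1/k$ from its target, and the supremum over $t\in[1/k,k]$ of the error in Eq. **2** is less than $1/k$. This set is open, since at fixed $\varepsilon$ all the objects in Eq. **1** depend continuously on $\mu$. We have just shown that it is dense.

Intersect these sets over $k$ and over a countable $C^\infty$-dense family of metrics $g'\ge g$. The intersection is residual. Heat kernels depend continuously on the metric, so a further diagonal argument reaches every smooth $g'\ge g$. ∎

## Finite Samples and Repeated Normalization

*Proof of Theorem 3(i).* Doubling gives $\mu(B(x,R))\ge R^\kappa/C$ for some $\kappa>0$ and all $R\le1$. Choose $\delta=\delta_N\to0$ so slowly that $N\delta^2(\delta h)^\kappa/\log N\to\infty$. Partition $M$ into cells of diameter at most $\delta h$, each containing a ball of radius $\delta h/4$.

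By Chernoff's inequality and the Borel–Cantelli lemma, almost surely for large $N$ the empirical and true masses of every cell agree within a factor $e^{\delta/2}$. The cascade measure has no atoms. We can therefore divide each cell into pieces of equal mass, one for each of its sample points, and let $T$ send each piece to its point. Lemma 3 shows that the empirical pairs are uniformly regular and that their forms also converge to $\mathcal L_*$. Lemma 2 applies. ∎

*Proof of Theorem 3(ii).* If $\nu^{[1]}$ satisfies Eq. **3**, each further normalization multiplies it by a function bounded above and below. In Lemma 3, the relation $\tilde\nu=(1+O(\delta))\nu$ passes through each further normalization by the same calculation. Product measures remain products, and freezing the parameters in Lemma 6 is unaffected. The absolute upper bound on $\nu$ holds after any normalization. Thus only Eq. **9** needs a replacement.

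Take $\theta\ge1$ in the one-dimensional model. On an interval of length $R\ge1$, the logarithm of the derivative of $F_{-K}\circ\cdots\circ F_{-1}$ oscillates by at most
$$\sum_{i\ge1}\theta\min(1,2R4^{-i})\le C\theta\sqrt R\le a^2+aR,\qquad a=C\theta^{2/3}.$$
So two $0$-intervals contained in an interval of length $R$ have masses within a factor $e^{a^2+aR}$.

For any measure with this property, the logarithmic derivative of its Gaussian smoothing is $O(a)$. Indeed, that derivative is a bounded multiple of a mean displacement, in which distance $R$ has weight at most $Ce^{a^2+aR-R^2/C}$. The normalized measure therefore has the same property, with $Ca$ in place of $a$.

By induction, $\log(d\nu^{[j-1]}/d\mu)$ is Lipschitz with constant $C_j\theta^{2/3}$. For the hole $I'$ of an $l$-interval $I$, it follows that
$$\nu^{[j]}(I')\le C_l\,\frac{\nu^{[j-1]}(I')}{\nu^{[j-1]}(I)}\le C_l\exp\big(C_{j,l}\,\theta^{2/3}-\theta/2\big).$$
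This tends to zero as $\theta\to\infty$, uniformly in $K$ and $s$, which is all that Lemma 5(c) requires. ∎

## Summary

For the Gaussian kernel on a closed submanifold, the separation of geometry from statistics in ref. 1 does not extend to doubling measures. A single such measure can make the diffusion converge, through all bandwidths, to any sufficiently large multiple of any smooth metric. Along sequences of bandwidths, and for unrestricted measures, the smooth limit metrics are exactly those with $g'\ge g$. We have not determined the least dilation possible in Theorem 1, and our proofs use the product structure of the Gaussian, so other kernels remain open.

---

1. Coifman, R. R., Lafon, S., Lee, A. B., Maggioni, M., Nadler, B., Warner, F. & Zucker, S. W. (2005) *Proc. Natl. Acad. Sci. USA* **102,** 7426–7431.
2. Coifman, R. R. & Lafon, S. (2006) *Appl. Comput. Harmon. Anal.* **21,** 5–30.
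3. Hein, M., Audibert, J.-Y. & von Luxburg, U. (2007) *J. Mach. Learn. Res.* **8,** 1325–1368.
4. Wormell, C. L. & Reich, S. (2021) *SIAM J. Numer. Anal.* **59,** 1687–1734.
5. Cheng, X. & Wu, N. (2026) *Learning Manifold Diffusion Semigroups from Graph Transition Matrices*, arXiv:2605.25383.
6. Burago, D., Ivanov, S. & Kurylev, Y. (2019) *Israel J. Math.* **232,** 125–158.
7. Divol, V. (2026) *Spectral Stability of Empirical Metric-Measure Laplacians*, arXiv:2608.23150.
8. Berry, T. & Sauer, T. (2016) *Appl. Comput. Harmon. Anal.* **40,** 439–469.
9. Marino, A. & Spagnolo, S. (1969) *Ann. Scuola Norm. Sup. Pisa* **23,** 657–673.
10. Piatnitski, A. & Zhizhina, E. (2017) *SIAM J. Math. Anal.* **49,** 64–81.
11. Beurling, A. & Ahlfors, L. (1956) *Acta Math.* **96,** 125–142.
12. Kuwae, K. & Shioya, T. (2003) *Commun. Anal. Geom.* **11,** 599–673.
13. Meyers, N. G. (1963) *Ann. Scuola Norm. Sup. Pisa* **17,** 189–206.
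14. Jikov, V. V., Kozlov, S. M. & Oleinik, O. A. (1994) *Homogenization of Differential Operators and Integral Functionals* (Springer, Berlin), Chapters 1 and 5.
15. Allaire, G. (1992) *SIAM J. Math. Anal.* **23,** 1482–1518.
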